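# RECURSIVE CONTRACTS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcet and Marimon (2019) relate a planner's problem with *forward-looking* constraints to a *saddle-point functional equation*. We derive both directions of this relationship from a one-period identity for the *gap* between a candidate value function and the payoff of a plan. Returns are bounded and need not be concave. Necessity is proved under the original hypotheses, which include the existence of saddle-points. Sufficiency is false as originally stated, as a linear example shows. We prove it for candidates that are convex and homogeneous in the co-state and differentiable along the generated path, with two amendments. Transversality is imposed on the gap, along competing plans as well as the generated one, and constraints with a zero co-state must be checked separately. Neither amendment excludes a case in which the candidate is the true value function and the generated plan is optimal.

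JEL classification: C61, D86

Key words: Recursive contracts, saddle-points, transversality, verification theorems.

## 1 Introduction

When future actions enter today's constraints, optimal plans generally fail to satisfy a Bellman equation in the natural state variables. Marcet and Marimon (2019), henceforth MM, restore recursivity by turning the weights $\mu$ in the planner's objective into a co-state. Their main result is the equivalence of the planner's problem $\mathbf{PP}_\mu$ and a saddle-point functional equation (**SPFE**).[1]

The equivalence has two halves. *Necessity* (their Theorem 1) says that the planner's value function $V$ solves the **SPFE**, provided that a Lagrangian for the initial constraints always has a saddle-point. *Sufficiency* (their Theorem 2) starts from a solution $W$ of the **SPFE** that is continuous, and is convex, homogeneous of degree one and differentiable in $\mu$. It asserts that a plan generated by $W$ is optimal, with value $W$, if $\beta^tW\to0$ along that plan.

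In this paper we obtain both halves by following one quantity, the gap between $W$ and the weighted payoff that a plan delivers. Necessity becomes a single chain of inequalities. For sufficiency, the discounted gap is a non-negative submartingale along the generated plan and a supermartingale along any feasible plan. No multi-period Lagrangian is expanded and no envelope theorem is invoked.

We prove necessity as MM state it. We do not prove sufficiency as they state it, because that statement is false: in Example 1 all its hypotheses hold and the generated plan is the worst feasible one. Our Theorem 2 places the transversality condition on the gap instead, along both the generated and the competing plans. In addition, if differentiability is understood one-sidedly at zero weights, constraints with a zero co-state have to be checked directly (Example 2). Both requirements hold whenever $W=V$ everywhere and the generated plan is optimal. In this sense the correction loses nothing.

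Section 2 derives the identity and gives the examples. Section 3 proves the two theorems. Section 4 discusses the literature and Section 5 concludes. Measurability and the proof of a corollary are in the Appendix.

[1] All references to statements, assumptions and equations of MM are to their January 2019 version.

## 2 Formulating contracts in terms of a *gap*

### 2.1 The planner's problem and the functional equation

The shock $s_t$ is Markov, and the admissible actions are $A(x,s)=\{a\in A: p(x,a,s)\ge0\}$. A *plan* $\boldsymbol a$ from $(x_0,s_0)=(x,s)$ is a sequence of measurable functions $a_t$ of the history $s^t$, with $a_t\in A(x_t,s_t)$ and $x_{t+1}=\ell(x_t,a_t,s_{t+1})$. Relations between random variables are understood almost surely.

The returns $h_0,h_1$ take values in $R^{l+1}$, and we write $h_{i,t}=h_i(x_t,a_t,s_t)$. Constraints $j=0,\dots,k$ involve the whole future, while constraints $j=k+1,\dots,l$ look one period ahead. Let $D$ be the diagonal matrix with $D_{jj}=1$ for $j\le k$ and $D_{jj}=0$ otherwise. A product of two vectors is their inner product, and $e_j$ is the $j$-th unit vector.

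The *payoff* and *slack* vectors of a plan are

$$U_t=h_{0,t}+D\,\mathrm E_t\sum_{n\ge1}\beta^nh_{0,t+n}=h_{0,t}+\beta D\,\mathrm E_tU_{t+1},\qquad G_t=h_{1,t}+\beta\,\mathrm E_tU_{t+1}.\tag{1}$$

The plan is *feasible* if $G_t\ge0$ for all $t\geq 0$. For $\mu\in R^{l+1}_+$ the planner solves

$$\mathbf{PP}_\mu:\qquad V_\mu(x,s)=\sup\{\mu U_0:\ \boldsymbol a\text{ feasible}\}.$$

Given a function $W$ and a state $(x,\mu,s)$, let

$$Q(a,\gamma;x,\mu,s)=\mu h_0(x,a,s)+\gamma h_1(x,a,s)+\beta\,\mathrm E\big[W(\ell(x,a,s'),D\mu+\gamma,s')\mid s\big].$$

We omit the state when it is clear. The set $\Psi_W(x,\mu,s)$ consists of the saddle-points of $Q$, that is, the pairs $(a^*,\gamma^*)\in A(x,s)\times R^{l+1}_+$ such that

$$Q(a,\gamma^*)\le Q(a^*,\gamma^*)\le Q(a^*,\gamma)\qquad\text{for all }a\in A(x,s),\ \gamma\ge0.\tag{2}$$

The function $W$ *satisfies the* **SPFE** if, at every state, $Q$ is finite and has a saddle-point with value $W(x,\mu,s)$.

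### 2.2 A one-period identity

Take any plan and any sequence $\boldsymbol\gamma$ of measurable multipliers $\gamma_t(s^t)\ge0$. Define the co-state by $\mu_0=\mu$ and $\mu_{t+1}=D\mu_t+\gamma_t$, so that $\mu_{t+1}$ is known at $t$. The pair is *generated by* $\Psi_W$ if $(a_t,\gamma_t)\in\Psi_W(x_t,\mu_t,s_t)$ for all $t$.

For any pair, generated or not, write $W_t=W(x_t,\mu_t,s_t)$ and $Q_t=Q(a_t,\gamma_t;x_t,\mu_t,s_t)$. The *gap* is

$$\Delta_t=W_t-\mu_tU_t.$$

By (1), $\mu_tU_t+\gamma_tG_t=\mu_th_{0,t}+\gamma_th_{1,t}+\beta\mu_{t+1}\mathrm E_tU_{t+1}$. Comparing this with the definition of $Q$ gives

$$\boxed{\,Q_t=\mu_tU_t+\gamma_tG_t+\beta\,\mathrm E_t\Delta_{t+1}.\,}\tag{3}$$

The next two examples show what a sufficiency theorem has to assume. Neither has shocks or an endogenous state.

### 2.3 Example 1: A solution of the SPFE that is not the value

There is a single constraint, of infinite horizon.[2] Let $A=[0,1]$, $h_0=a$, $h_1=-a$ and $\beta\in[1/2,1)$. The planner maximizes $\mu\sum_t\beta^ta_t$ subject to

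$$a_t\le\sum_{n\ge1}\beta^na_{t+n}\qquad\text{for all }t.$$

The plan $a_t\equiv1$ is feasible, so $V_\mu=\mu/(1-\beta)$.

Now take $W\equiv0$. Then $Q=(\mu-\gamma)a$, whose saddle-points are the pairs with $a=0$ and $\gamma\ge\mu$. Their value is zero, so $W$ satisfies the **SPFE**. It is linear in $\mu$, and $\beta^tW_t=0$ along every path. Starting from $\mu=1$ the co-state stays positive, and every hypothesis of MM's Theorem 2 holds. Yet the generated plan is $a_t\equiv0$, and $W<V$.

The step of MM's proof that fails is the limit from their (51) to (52). For the competing plan $a_t\equiv1$, with $\gamma_t=\mu_t=2^t$, their $A_T$ is zero for every $T$, while its asserted limit is positive. Along this plan $\beta^t\Delta_t=-(2\beta)^t/(1-\beta)$ does not vanish, although $\beta^tW_t$ does.

[2] To have $k<l$, as in MM's notation, append a one-period constraint with $h_0^1=h_1^1=0$ and keep its weight and multiplier equal to one.

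### 2.4 Example 2: A zero co-state

Let $k=0$, $l=1$, $A=[-1,1]$, $h_0=(0,a)$ and $h_1=(1,0)$. Feasibility means $a_{t+1}\ge0$ for all $t\geq 0$, so $V_\mu=\mu^1$. For $W=V$ we have $Q=\mu^1a+\gamma^0+\beta\gamma^1$, and the **SPFE** holds.

From $\mu=(1,0)$, the pair $a_t\equiv-1$, $\gamma_t\equiv0$ is generated by $\Psi_W$ and has $W_t=\Delta_t=0$. The plan is nevertheless infeasible. Thus even a linear and correct value function need not enforce a constraint whose co-state is zero.

## 3 From $\mathbf{PP}_\mu$ to the SPFE and back

### 3.1 Assumptions

The basic assumptions are those of MM.

**A1.** The shock is a Markov process on $S\subset R^K$, with a given transition kernel.

**A2.** $X\subset R^n$, and $A\subset R^m$ is closed. The maps $p$ and $\ell$ are continuous in $(x,a)$ and measurable in $s$.

**A3.** A feasible plan exists from every $(x,s)$.

**A4.** The returns $h_0,h_1$ are bounded, continuous in $(x,a)$ and measurable in $s$, and $0<\beta<1$.

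By **A4**, $U_t$ and $G_t$ are bounded uniformly over dates and plans. For sufficiency we use only **A4**, together with the Markov structure and the measurability needed to define the problem.

### 3.2 The value of $\mathbf{PP}_\mu$ solves the SPFE (Necessity)

Let $\mathcal B'$ be the set of plans with $G_t\ge0$ for all $t\ge1$. MM's problem $\mathbf{SPP}_\mu$ is to find a saddle-point of

$$L(\boldsymbol a,\gamma)=\mu U_0+\gamma G_0,\qquad \boldsymbol a\in\mathcal B',\ \gamma\in R^{l+1}_+,$$

maximizing in $\boldsymbol a$ and minimizing in $\gamma$.

**Theorem 1 ($\mathbf{PP}_\mu\Rightarrow$ SPFE).** Assume **A1–A4**, and that $\mathbf{SPP}_\mu$ has a saddle-point $(\boldsymbol a^*,\gamma^*)$ at every $(x,\mu,s)$. Then $\boldsymbol a^*$ solves $\mathbf{PP}_\mu$, the function $W(x,\mu,s)=V_\mu(x,s)$ satisfies the **SPFE**, and $(a_0^*,\gamma^*)\in\Psi_W(x,\mu,s)$.

**Proof:** Since $\gamma^*$ minimizes $\gamma G_0^*$ over $\gamma\ge0$, we have $G_0^*\ge0$ and $\gamma^*G_0^*=0$. So $\boldsymbol a^*$ is feasible, and every feasible $\boldsymbol a$ has

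$$\mu U_0\le L(\boldsymbol a,\gamma^*)\le L(\boldsymbol a^*,\gamma^*)=\mu U_0^*.$$

Hence $\boldsymbol a^*$ is optimal and $L(\boldsymbol a^*,\gamma^*)=V_\mu(x,s)$. In particular, the planner's problem has a solution at every state.

With $W=V$, identity (3) at $t=0$ reads $Q(a_0,\gamma)=L(\boldsymbol a,\gamma)+\beta\,\mathrm E\Delta_1$. For plans in $\mathcal B'$ we have $\Delta_1\ge0$, with equality when the continuation is optimal for the weights $D\mu+\gamma$. Given $a\in A(x,s)$, let $\boldsymbol a$ start with $a$ and continue optimally for $D\mu+\gamma^*$.[3] For every $\gamma\ge0$,

$$Q(a,\gamma^*)=L(\boldsymbol a,\gamma^*)\le L(\boldsymbol a^*,\gamma^*)\le L(\boldsymbol a^*,\gamma)\le Q(a_0^*,\gamma).\tag{4}$$

At $(a,\gamma)=(a_0^*,\gamma^*)$ the two ends coincide, so $Q(a_0^*,\gamma^*)=L(\boldsymbol a^*,\gamma^*)=V_\mu(x,s)$. Then (4) gives (2). ■

Equality in (4) also forces $\Delta_1^*=0$. Thus the continuation of $\boldsymbol a^*$ solves $\mathbf{PP}_{\mu_1^*}$, which is MM's Proposition 1.

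[3] For countable $S$ this needs no justification. For general $S$, Lemma 1A in Appendix A supplies the measurability, which MM take for granted at the same step.

### 3.3 Generated plans solve $\mathbf{PP}_\mu$ (Sufficiency)

Let $W$ satisfy the **SPFE**. We say that $\boldsymbol\gamma$ *supports* a plan if $Q_t\le W_t$ for all $t$. By (2), this holds whenever each $\gamma_t$ is the multiplier of a saddle-point at $(x_t,\mu_t,s_t)$, whichever action the plan takes there.

Stars now refer to a generated pair. Expectations that appear in a hypothesis are assumed finite. The *transversality condition* is:

**TC.** *(a)* $\liminf_t\beta^t\,\mathrm E\Delta_t^*\le0$. *(b)* Every feasible plan has a supporting $\boldsymbol\gamma$ along which $\limsup_t\beta^t\,\mathrm E\Delta_t\ge0$.

Differentiability in $\mu$ is understood relative to $R_+^{l+1}$, so derivatives are one-sided at zero weights.

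**Theorem 2 (SPFE $\Rightarrow\mathbf{PP}_\mu$).** Assume **A4**. Let $W$ be a measurable solution of the **SPFE** that is convex and homogeneous of degree one in $\mu$. Let $(\boldsymbol a^*,\boldsymbol\gamma^*)$ be generated by $\Psi_W$ from $(x,\mu,s)$. Suppose that $W$ is differentiable in $\mu$ at the states visited and that **TC** holds. Then

$$V_\mu(x,s)\le W(x,\mu,s)=\mu U_0^*,\qquad\text{and}\qquad G_t^{*j}\ge0\ \text{ wherever }\mu_{t+1}^{*j}>0.$$

Consequently $\boldsymbol a^*$ solves $\mathbf{PP}_\mu$ and $V_\mu(x,s)=W(x,\mu,s)$, provided that $G_t^{*j}\ge0$ also wherever $\mu_{t+1}^{*j}=0$.

In their Appendix C, MM identify differentiability with uniqueness of the subgradient relative to $R_+^{l+1}$. Under that reading the last proviso is empty: a subgradient can always be lowered in a coordinate with zero weight, so uniqueness forces all weights to be positive.

**Proof:** Part I concerns the generated plan and Part II its competitors.

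**Part I:** We drop the stars. Let $\omega_t=\nabla_\mu W(x_t,\mu_t,s_t)$, which we interpret as the payoff *promised* at $t$. Convexity and homogeneity give

$$W(x_t,\nu,s_t)\ge\nu\omega_t\quad\text{for all }\nu\ge0,\quad\text{with equality at }\nu=\mu_t.\tag{5}$$

The multiplier $\gamma_t$ minimizes $Q(a_t,\cdot)$. Differentiate in the direction $\gamma-\gamma_t$, for any $\gamma\ge0$. The difference quotients of the convex function $W$ are conditionally integrable and decrease as the step shrinks, so monotone convergence gives

$$(\gamma-\gamma_t)h_{1,t}+\beta\,\mathrm E_t[(\gamma-\gamma_t)\omega_{t+1}]\ge0.$$

The choices $\gamma=\gamma_t+e_j$ and $\gamma=0$ show that $\mathrm E_t\omega_{t+1}$ is finite and that

$$g_t:=h_{1,t}+\beta\,\mathrm E_t\omega_{t+1}\ge0,\qquad\gamma_tg_t=0.\tag{6}$$

Put $u_t=h_{0,t}+\beta D\,\mathrm E_t\omega_{t+1}$. For $\nu\ge0$, let $\gamma$ be the multiplier of a saddle-point at $(x_t,\nu,s_t)$. Using (2), then (5) at $t+1$, then (6),

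$$W(x_t,\nu,s_t)\ge Q(a_t,\gamma;x_t,\nu,s_t)\ge\nu u_t+\gamma g_t\ge\nu u_t,$$

with equality throughout at $(\nu,\gamma)=(\mu_t,\gamma_t)$. Thus $\mu_t\omega_t=\mu_tu_t$, and taking $\nu=\mu_t+\varepsilon e_j$ with $\varepsilon\downarrow0$ gives $\omega_t\ge u_t$. By (1), the undelivered promise $b_t=\omega_t-U_t$ therefore satisfies

$$b_t\ge\beta D\,\mathrm E_tb_{t+1},\qquad\Delta_t=\mu_tb_t=\beta(D\mu_t)\,\mathrm E_tb_{t+1}.\tag{7}$$

By (6), $\omega_t\ge u_t\ge h_{0,t}-Dh_{1,t}$. So for some $C>0$ every coordinate of every $b_t$ is at least $-C$. The inequality in (7) improves this bound to $-\beta C$, then to $-\beta^2C$, and so on. Hence $b_t\ge0$. Since $D\mu_t\le\mu_{t+1}$, (7) now yields

$$0\le\Delta_t\le\beta\,\mathrm E_t\Delta_{t+1}.$$

The sequence $\beta^t\mathrm E\Delta_t$ is thus non-negative and non-decreasing, and by **TC**(a) it is identically zero. At $t=0$ this says $W(x,\mu,s)=\mu U_0$. At $t+1$ it says that $b^j_{t+1}=0$ on the event $\{\mu_{t+1}^j>0\}$. That event is known at $t$, so on it $G_t^j=g_t^j\ge0$.

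**Part II:** Take a feasible plan, with the multipliers given by **TC**(b). From $W_t\ge Q_t$, identity (3) and $\gamma_tG_t\ge0$,

$$\Delta_t\ge\beta\,\mathrm E_t\Delta_{t+1}.\tag{8}$$

Therefore $W(x,\mu,s)-\mu U_0=\Delta_0\ge\limsup_t\beta^t\mathrm E\Delta_t\ge0$. ■

The following corollary gives two ways of checking **TC**, and shows that **TC** is necessary for $W$ to be the value function. Write $|\mu|=\sum_j\mu^j$. Say that a property holds *along all paths* if it holds for the generated pair and, for each feasible plan, for some supporting $\boldsymbol\gamma$.

**Corollary to Theorem 2.** Keep the hypotheses of Theorem 2 other than **TC**. Each of the following implies **TC**:

*i)* $\beta^t\mathrm EW_t^*\to0$, and $\beta^t\mathrm E|\mu_t|\to0$ along all paths;

*ii)* $\beta^t\mathrm EW_t\to0$ along all paths, and the coordinates of $h_0-Dh_1$ are bounded below by a positive constant;

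*iii)* $W=V$ at every state.

**Proof:** See Appendix B.

Case (i) is MM's condition, read in expectation, together with a growth restriction on the co-state. Without an endogenous state, $\boldsymbol\gamma^*$ supports every plan, so only the generated path needs to be examined. The restriction is sharp in Example 1. With $\gamma_t=\mu_t=2^t$ it holds exactly when $\beta<1/2$, and the conclusion fails for every $\beta\ge1/2$.

The positivity in case (ii) is only a normalization. For a vector $c$, replace $h_0$ by $h_0+(I-\beta D)c$, $h_1$ by $h_1-\beta c$, and $W$ by $W+\mu c$. This adds $c$ to $U_t$ and to $h_0-Dh_1$, and leaves $G_t$, $\Psi_W$ and $\Delta_t$ unchanged. So MM's condition does imply **TC** once returns are normalized in this way and the condition is imposed, in expectation, on competing plans too.

## 4 Related work

The framework and the two statements come from MM, and so do several ingredients of the proofs. Their necessity argument also deviates for one period and then continues optimally; (4) condenses that argument and their separate proof of the continuation property. The reading of $\omega_t$ as a promise and the conditions (6) are theirs as well. The main saving is in sufficiency. A supporting linear function replaces their envelope theorem with auxiliary multipliers, and inequality (8) replaces their expansion (46)–(53).

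Identifying a derivative through a function that touches the value from below is the device of Benveniste and Scheinkman (1979). Part II adapts the classical verification argument of Stokey, Lucas and Prescott (1989, Theorems 4.3 and 9.2), which likewise needs a limit condition along every feasible plan.

That recursive operators for incentive problems can have several fixed points is not new. In Abreu, Pearce and Stacchetti (1990) the equilibrium payoff set is the *largest* fixed point. Bloise and Siconolfi (2022) develop a recursion in welfare weights and compare it in detail with the dual method. Example 1 is in the spirit of the familiar self-sustaining autarky, and its purpose here is to show that MM's hypotheses do not exclude it.

Messner, Pavoni and Sleet (2012) give conditions for dual value iteration to converge to the true value. Pavoni, Sleet and Messner (2018) give a dual principle of optimality and conditions for a contraction. Shen, Kübler and Zhou (2026) relate inf-sup and sup-inf equations to lottery problems with finitely many shocks and actions. Their multipliers satisfy $\sum_t\beta^t\mathrm E|\gamma_t|<\infty$, which implies the growth restriction in case (i) of the Corollary. The argument given here needs no infinite-dimensional duality.

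Messner and Pavoni (2004) showed that the saddle-point recursion can generate infeasible or suboptimal plans even with the correct value function. Example 2 is a boundary version of their observation. Cole and Kubler (2012) and Marimon and Werner (2021) show how to recover policies without differentiability, a question we do not address.

## 5 Concluding remarks

Identity (3) accounts for both directions of the equivalence. If $W$ is the value function, the smallest continuation gap is zero, and saddle-points of the Lagrangian pass to the **SPFE**. If $W$ solves the **SPFE**, the expected discounted gap is monotone under the hypotheses of Theorem 2, and transversality determines its sign at date zero. In applications, solving the **SPFE** should therefore be accompanied by a check on the growth of the co-state and on any constraint whose co-state is zero. The existence of solutions to the **SPFE**, the subject of MM's Section 4, is a separate matter on which we make no claim beyond Theorem 1.

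## APPENDIX

### Appendix A. Measurable choices

We use the measurable projection and selection theorems (Castaing and Valadier (1977), Theorems III.22 and III.23). Let $(\Omega,\Sigma,P)$ be a complete probability space, $Z$ a Polish space and $F\in\Sigma\otimes\mathcal B(Z)$. Then the projection of $F$ on $\Omega$ belongs to $\Sigma$, and on that projection there is a measurable map into $Z$ whose graph lies in $F$.

A map into $Z$ that is measurable for a completed $\sigma$-field agrees almost surely with one that is measurable for the original $\sigma$-field. Also, functions that are continuous in their Euclidean arguments and measurable in $s$ are jointly measurable. This covers the primitives, and the continuous $W$ considered by MM.

**Lemma 1A.** *i)* Assume **A1–A4**, and that $\mathbf{PP}_\nu$ has a solution from every state. Fix $(x,s)$ and $a\in A(x,s)$. Then $v(s_1)=V_\nu(\ell(x,a,s_1),s_1)$ is measurable for the completed law of $s_1$. Moreover, some plan starts with $a$ and has a continuation that solves $\mathbf{PP}_\nu$ almost surely.

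*ii)* If $W$ is a measurable solution of the **SPFE**, every plan has a supporting $\boldsymbol\gamma$.

**Proof:** *i)* We index continuation plans by a Polish space. For each $t\ge1$, fix a countable algebra generating the Borel sets of histories $(s_1,\dots,s_t)$. List as $f_{t,1},f_{t,2},\dots$ the simple functions over this algebra with values in a fixed countable dense subset of $A$. Under any probability on histories, every measurable $A$-valued function is an almost sure limit of functions from the list.

For $z\in Z=\mathbb N^{\mathbb N\times\mathbb N}$, set $a_t^z=\lim_nf_{t,z(t,n)}$ where the limit exists, and $a_t^z=a$ elsewhere. These functions take values in the closed set $A$ and are jointly measurable in $z$ and the history. Given $s_1$, every continuation plan agrees almost surely with some $\boldsymbol a^z$.

Integration against a kernel preserves joint measurability. Hence the payoff $r(s_1,z)=\nu U_1$ is measurable. So is the set $F$ of pairs $(s_1,z)$ for which $\boldsymbol a^z$ is feasible from $(\ell(x,a,s_1),s_1)$. For each real $q$, the set $\{v>q\}$ is the projection of $F\cap\{r>q\}$, so $v$ is measurable for the completion. Finally, $F\cap\{r=v\}$ has non-empty sections and thus a measurable selection $z(s_1)$. The action $a$ followed by $\boldsymbol a^{z(s_1)}$ is the required plan.

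*ii)* Suppose $\gamma_0,\dots,\gamma_{t-1}$ have been chosen. The set of pairs $(s^t,\gamma)$ with $\gamma\ge0$ and $Q(a_t,\gamma;x_t,\mu_t,s_t)\le W_t$ is measurable. By (2), almost all its sections are non-empty. Let $\gamma_t$ be a measurable selection. ■

### Appendix B. Proof of the Corollary to Theorem 2

We first bound $W$ from below. At any state take a saddle-point $(a,\gamma)$, and put $\mu'=D\mu+\gamma$ and $x'=\ell(x,a,s')$. Replacing $\gamma$ by $\gamma+\mu'$ doubles the next co-state. By (2) and homogeneity,

$$0\le Q(a,\gamma+\mu')-Q(a,\gamma)=\mu'h_1(x,a,s)+\beta\,\mathrm E[W(x',\mu',s')\mid s].$$

Substituting in $W(x,\mu,s)=Q(a,\gamma)$ gives

$$W(x,\mu,s)\ge\mu\big(h_0(x,a,s)-Dh_1(x,a,s)\big).\tag{9}$$

Note also that (5)–(8) and $b_t\ge0$ were derived without the limit conditions in **TC**. In particular, (8) holds for any feasible plan with supporting multipliers. By induction, its gaps are then integrable as soon as their negative parts are.

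*i)* By **A4** and (9), there is a constant $C$ such that $-C|\mu_t|\le\Delta_t\le W_t+C|\mu_t|$ along any pair. The upper bound gives **TC**(a), and the lower bound gives **TC**(b).

*ii)* By (9), $W_t\ge\varepsilon|\mu_t|$ for some $\varepsilon>0$, so (i) applies.

*iii)* Every feasible plan has supporting multipliers by Lemma 1A. Its continuations are feasible, so $\Delta_t\ge0$, which gives **TC**(b).

Along the generated pair, (5) gives $\omega_t^j\le V_{e_j}(x_t,s_t)$, so $b_t$ is uniformly bounded. By (7), the vector $b_t-\beta D\,\mathrm E_tb_{t+1}$ is non-negative and orthogonal to $\mu_t$. Hence

$$b_t^j=\beta D_{jj}\,\mathrm E_tb^j_{t+1}\qquad\text{on }\{\mu_t^j>0\}.$$

For $j>k$ the right side is zero. For $j\le k$ the weight $\mu^j$ never decreases, so the equation can be iterated on this event, giving $b_t^j=\beta^n\mathrm E_tb^j_{t+n}\to0$. Thus $\Delta_t^*=\mu_tb_t=0$ for all $t$, and **TC**(a) holds. ■
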